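# MINIMAX REGRET OF EARLY TRIAL TERMINATION WITH A DRIFTING INCUMBENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The configuration tuner OPPA aborts a trial once its running mean falls below the best earlier trial mean plus a margin $\tau$. We determine, up to logarithmic factors, the smallest regret that any acquisition policy can achieve under this rule, for Gaussian noise and a Matérn-$\nu$ RKHS ball on $[0,1]^d$. For constant $\tau\ge0$, the bounds match uniformly in the margin, the number of trials $N$, and the minimum and maximum trial lengths. With a fixed minimum length and a large enough maximum length, the simple regret is of order $N^{-\nu/d}$, $N^{-\nu/(\nu+d)}$ or $N^{-\nu/(2\nu+d)}$ for a fixed negative, zero or positive margin. Small positive margins are governed by a drift in which aborted trials raise the threshold for later ones. If the tuner returns its best completed trial, as OPPA does, then with a large enough maximum length this drift creates an error floor of order $\min\{\tau^{3\nu/(4\nu+2d)},\tau^{2\nu/(3\nu+d)}\}$. No number of trials removes the floor, and we show that it is attainable up to logarithms.

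## 1 INTRODUCTION

Tuning a parallel training job means launching it under one configuration after another and timing some steps of each. Launches are expensive and timings are noisy, so the tuner must decide how long to keep each trial running. OPPA (Anonymous, n.d.) runs between $q_{\min}$ and $q_{\max}$ steps. It aborts a trial when the running mean fails to exceed the *incumbent*, the best earlier trial mean, by a prescribed margin.

Its authors state a cumulative regret bound of $\tilde O(\sqrt{N/q_{\min}})$ for Bayesian optimization (BO) with this rule, suppressing kernel-dependent factors. That analysis credits a trial only with the steps it is certain to run. *It leaves open what the remaining steps are worth*, and whether another acquisition function or margin could exploit them.

In this paper, we answer these questions for Matérn objectives with Gaussian noise, by proving *lower bounds for every policy and upper bounds that match up to logarithms*. Sec. 3 formulates the problem. In Sec. 4.1, we find the minimax regret for every constant nonnegative margin. Such a margin can replace $q_{\min}$ by at most $\sqrt{q_{\min}q_{\max}}$, while the margins in OPPA's own theorem allow no improvement over trials of length $q_{\min}$. In Sec. 4.2, we show that when $q_{\max}$ is large, a small margin $\tau>0$ causes *a permanent error in the returned configuration that is polynomially larger than $\tau$*. Sec. 4.3 treats step-dependent margins, and Sec. 5 gives examples.

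## 2 BACKGROUND AND RELATED WORKS

We first review the known regret rates, then the work on stopping trials.

### 2.1 REGRET IN BAYESIAN OPTIMIZATION

For Matérn objectives, the optimal simple regret is $N^{-\nu/d}$ without noise (Bull, 2011). With noise it is $N^{-\nu/(2\nu+d)}$ up to logarithms (Scarlett et al., 2017; Li & Scarlett, 2022). Iwazaki & Takeno (2025) treat small and time-varying noise variances. Ma & Scarlett (2026) prove lower bounds for general kernels and settle the Matérn cumulative regret up to constants for $\nu<2$.

These results bound our problem from below by granting every trial $q_{\max}$ steps, and from above by using only $q_{\min}$ steps. The resulting gap can be polynomial in $N$. We close it using their bump functions and phased elimination, together with local polynomial approximation (Liu et al., 2021) and barycentric spanners (Awerbuch & Kleinberg, 2008). Our contribution is the analysis of how trial lengths and the incumbent affect each other.

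### 2.2 EARLY TERMINATION OF TRIALS

**Racing.** Discarding a candidate that trails the leader is an established practice (Maron & Moore, 1993; Hutter et al., 2011). The closest BO analysis besides OPPA's is that of Che et al. (2026). As they note, their bound covers all replication schedules and does not characterize their particular stopping rule.

**Overvalued incumbents.** Arnold & Beyer (2002) study how a stored noisy value lowers the success probability of an evolution strategy. The drift studied here comes from *rejected* trials, and it persists however accurate the completed trials are.

**First passage times.** Square-root boundaries for random walks were studied by Breiman (1967). We use the one-sided asymptotics of Denisov et al. (2025) in Sec. 5.

## 3 PROBLEM SETUP

Let $\mathcal F$ be the ball of radius $B$ in the RKHS of a unit-variance Matérn-$\nu$ kernel on $[0,1]^d$, with $\nu>0$. Write $f^*=\max f$ and

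$$\alpha=d/\nu,\qquad k=q_{\min},\qquad K=q_{\max},\qquad 1\le k\le K<\infty .$$

In trial $i=1,\dots,N$, where $N\ge3$, a policy selects $x_i$ and observes independent steps $y_{i,1},y_{i,2},\ldots\sim\mathcal N(f(x_i),1)$. All values, including margins, are thus measured in units of the noise standard deviation. Let $\bar y_{i,q}$ be the mean of the first $q$ steps. Given margins $(\tau_q)_{q\ge k}$, the trial length and the incumbent are

$$T_i=\min\big\{K,\ \inf\{q\ge k:\bar y_{i,q}<b_i+\tau_q\}\big\},\qquad b_1=-\infty,\qquad b_{i+1}=\max\{b_i,\bar y_{i,T_i}\}.\tag{1}$$

This is the rule in OPPA's Algorithm 3. A trial is *completed* if $T_i=K$. Policies know all parameters except $f$, see every step that is run, and may randomize and revisit points. We consider three minimax values:

- $R_N=\inf\sup_{f\in\mathcal F}\mathbb E\sum_{i\le N}(f^*-f(x_i))$, the cumulative regret.
- $r_N=\inf\sup_{f\in\mathcal F}\mathbb E[f^*-f(\hat x)]$, the simple regret of a freely chosen recommendation $\hat x$.
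- $r_N^\circ$, the same quantity when $\hat x$ must be the completed trial with the highest mean, as in OPPA.

Clearly $r_N^\circ\ge r_N$. Recommending a uniformly random trial shows that $R_N\ge Nr_N$.

Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on $d$, $B$ and the kernel. The symbol $\asymp$ hides such constants, and $\tilde\Theta$ also hides powers of $\log N$.

Two features of Eq. (1) drive the results.

$\boxed{\text A}$ *Trial lengths are heavy-tailed.* At margin zero, a trial that ties with the incumbent survives $q\ge k$ steps with probability of order $\sqrt{k/q}$.

$\boxed{\text B}$ *Aborted trials can raise the incumbent.* This happens when the final mean lies in $(b_i,b_i+\tau_q)$. Each raise makes later trials shorter.

## 4 RESULTS

### 4.1 COUNTING THE USEFUL STEPS

For a constant margin $\tau\ge0$, with the convention $1/0=\infty$, define

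$$Q_N=\min\Big\{N\sqrt{kK},\ \max\Big\{Nk,\ \frac{k^{1/4}\sqrt N}{\tau},\ \frac{\sqrt k}{\tau},\ \frac1{\tau^{3/2}}\Big\}\Big\},$$

$$\varepsilon_N=\max\Big\{N^{-1/\alpha},\ (N\sqrt k)^{-1/(1+\alpha)},\ Q_N^{-1/(2+\alpha)}\Big\}.\tag{2}$$

**Theorem 4.1.** *Let $\tau_q=\tau\ge0$ for all $q$. Uniformly in $N,k,K$ and $\tau$,*

$$r_N=\tilde\Theta(\varepsilon_N),\qquad R_N=\tilde\Theta(1+N\varepsilon_N).$$

*The same holds with $Q_N=Nk$ for every margin sequence satisfying $\tau_q\ge k^{-1/2}$ for all $q$.*

Here $Q_N$ acts as the total number of steps that the rule makes available. At $\tau=0$ it equals $N\sqrt{kK}$, which reflects $\boxed{\text A}$. The terms involving $\tau$ come from $\boxed{\text B}$.

The margins in OPPA's theorem (its Eq. (56)) exceed $k^{-1/2}$. For them, Thm. 4.1 gives

$$R_N=\tilde\Theta\big(1+N^{1-\nu/d}+N^{(\nu+d)/(2\nu+d)}\,q_{\min}^{-\nu/(2\nu+d)}\big)$$

for every $q_{\max}$. In particular, regret stops improving once $q_{\min}$ is large. OPPA's formal bound (its Thm. F.5) instead tends to zero as $q_{\min}=q_{\max}\to\infty$ at fixed $N$, which the regret of the first trial rules out. The discrepancy arises in its Eq. (43), which uses $u\le\log(1+u)$.

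### 4.2 RETURNING A CONFIGURATION

A free recommendation keeps improving with $N$. OPPA's recommendation requires a good trial to be completed before the incumbent drifts past $f^*$. Define

$$\varepsilon_\tau=\min\big\{\tau^{3/(4+2\alpha)},\ \tau^{2/(3+\alpha)}\big\}.$$

**Theorem 4.2.** *Fix $k$, and allow constants to depend on it. There are $\tau_0,C_0>0$ such that, for every constant margin $0<\tau\le\tau_0$, every $K\ge C_0\varepsilon_\tau^{-2}\log(1/\tau)$ and every $N\ge3$,*

$$c\max\{N^{-1/(1+\alpha)},\varepsilon_\tau\}\ \le\ r_N^\circ\ \le\ C\log^2(1/\tau)\max\{N^{-1/(1+\alpha)},\varepsilon_\tau\}.$$

One might expect a tolerance of $\tau$ to cost about $\tau$ in accuracy. Both exponents in $\varepsilon_\tau$ are below $3/4$, and they tend to zero as the dimension grows.

### 4.3 CHOOSING THE MARGINS

Let $S_q$ be a standard Gaussian random walk. Then $\sigma_0=\inf\{q\ge k:S_q<q\tau_q\}$ is the uncapped length of a trial that ties with the incumbent.

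**Theorem 4.3.** *Fix $k$ and the sequence $(\tau_q)$, and allow constants to depend on them. Let $K\ge N^{2/\alpha}$.*

*(a) Suppose that $\tau_q\le0$ for all $q$, and that $\mathbb P(\sigma_0>q)\asymp q^{-p/2}$ for $q\ge1$, where $p\in[0,1]$. Then $r_N$ and $r_N^\circ$ are both $\tilde\Theta(N^{-1/(p+\alpha)})$, and $R_N=\tilde\Theta(1+N^{1-1/(p+\alpha)})$.*

*(b) Suppose that $(\tau_q)$ is bounded below and has at least one positive entry. Then $r_N=\tilde\Theta(N^{-1/(2+\alpha)})$ and $R_N=\tilde\Theta(N^{1-1/(2+\alpha)})$.*

By (b), a positive margin at a single step is enough to reduce the exponent to that of BO with no repeated measurements.

## 5 EXAMPLES

Throughout this section, $k$ is fixed and $K\ge N^{2\nu/d}$.

**Fixed margins.** Thm. 4.3 gives the following rates. Its hypotheses are checked in App. D.4.

| Margin $\tau_q$ | $r_N$, up to logarithms |
|---|---|
| Negative constant | $N^{-\nu/d}$ |
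| $-a/\sqrt q$ with $a>0$ | $N^{-\nu/(p_a\nu+d)}$ |
| Zero | $N^{-\nu/(\nu+d)}$ |
| $a/\sqrt q$ with $a>0$, or a positive constant | $N^{-\nu/(2\nu+d)}$ |

Here $p_a$ is the smallest positive root of $p\mapsto D_p(-a)$, where $D_p$ is the parabolic cylinder function.

**A plateau.** For $0<\tau\le1$, Eq. (2) simplifies to

$$\varepsilon_N\asymp N^{-\nu/(\nu+d)}+\big(N+\sqrt N/\tau+\tau^{-3/2}\big)^{-\nu/(2\nu+d)}.$$

When $\nu>d$, there is a polynomially long range of $N$ over which more trials give at most a logarithmic gain. For $\nu=5/2$ and $d=1$, the regimes are:

| Number of trials | $r_N$, up to logarithms |
|---|---|
| $N\le\tau^{-7/8}$ | $N^{-5/7}$ |
| $\tau^{-7/8}\le N\le\tau^{-1}$ | $\tau^{5/8}$ |
| $\tau^{-1}\le N\le\tau^{-2}$ | $(\tau^2/N)^{5/24}$ |
| $N\ge\tau^{-2}$ | $N^{-5/12}$ |

Under the conditions of Thm. 4.2, OPPA's recommendation never improves beyond the plateau level $\tau^{5/8}$. For the same kernel with $d=12$, its floor is $\tau^{10/39}$.

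## 6 CONCLUSION

We have determined, up to logarithms, how far a better acquisition policy can improve OPPA's termination rule on Matérn objectives with Gaussian noise. For constant nonnegative margins, the effective trial length is at most the geometric mean of $q_{\min}$ and $q_{\max}$. With long trials, a small positive margin also leaves a permanent error in the best completed configuration. The zero and negative margins of Sec. 5 remove that error and improve the regret exponent.

## REFERENCES

Anonymous. Configuring parallel training of neural networks using Bayesian optimization. Manuscript under review, n.d.

D. V. Arnold and H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. *IEEE Trans. Evol. Comput.*, 2002.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

L. Breiman. First exit times from a square root boundary. In *Proc. Fifth Berkeley Symposium*, 1967.

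A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

M. Che, T.-Y. Tseng, T. Eimer, M. Lindauer, and A. von Rohr. Efficient heteroscedastic Bayesian optimization for risk-aware AutoRL. 2026. arXiv:2607.26680.

D. Denisov, A. Sakhanenko, and V. Wachtel. First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.*, 2018.

D. Denisov, A. Sakhanenko, S. Terveer, and V. Wachtel. Random walks with square-root boundaries: the case of exact boundaries $g(t)=c\sqrt{t+b}-a$. 2025. arXiv:2501.04554.

F. Hutter, H. H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. In *Proc. LION*, 2011.

S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. 2025. arXiv:2502.06363.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *Proc. AISTATS*, 2022.

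Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to Hölder space. In *Proc. AISTATS*, 2021.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. 2026. arXiv:2610.11082.

O. Maron and A. W. Moore. Hoeffding races: Accelerating model selection search for classification and function approximation. In *Proc. NeurIPS*, 1993.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*, 2017.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A TECHNICAL PRIMER ON A SINGLE TRIAL

Under $\mathbb P_g$, let $W_q$ be a random walk from zero with $\mathcal N(-g,1)$ increments. Define

$$\sigma=\inf\{q\ge k:W_q<0\},\qquad \Lambda(g,m)=\mathbb E_g\min\{\sigma,m\}.$$

Shifting the increments shows that $\Lambda$ is nonincreasing in $g$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

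We first record a fact about overshoots. Let $0\le g\le1$ and $q>k$. Given the first $q-1$ steps and $\sigma=q$, the variable $-W_q$ has the law of $\xi-a$ conditioned on $\xi>a$, where $\xi$ is standard normal and $a=W_{q-1}-g\ge-1$. The normal hazard rate is increasing, so it is bounded below on $[-1,\infty)$. Under this conditioning, therefore,

$$\mathbb P(-W_q>u)\le e^{-cu}\qquad(u\ge0).\tag{3}$$

**Lemma A.1.** *For $g\ge0$ and $m>0$,*

$$\Lambda(g,m)\asymp\min\{m,\ \sqrt{km},\ k+\sqrt k/g\}.$$

*Moreover, $\mathbb P_0(\sigma>t)\asymp\sqrt{k/t}$ for $t\ge k$, and $\mathbb P_g(\sigma=\infty)\ge c\min\{1,|g|\}$ for $g<0$.*

*Proof.* Let $0\le g\le k^{-1/2}$, and let $q\ge k$ be an integer. Optional stopping and Eq. (3) give

$$\mathbb E_g[W_q;\sigma>q]+g\Lambda(g,q)=\mathbb E_g[-W_\sigma;\sigma\le q]\le\mathbb E_g|W_k|+C\le C\sqrt k .$$

Both terms on the left are nonnegative, so $\mathbb E_g\sigma\le C\sqrt k/g$. By monotonicity, $\mathbb E_g\sigma\le C(k+\sqrt k/g)$ for all $g>0$.

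At $g=0$ we use a correlation argument, as in Denisov et al. (2018). Both $W_q^+$ and $\mathbb 1\{\sigma>q\}$ are increasing in the independent increments. Harris's inequality thus gives

$$\mathbb E_0[W_q;\sigma>q]\ge\sqrt{q/(2\pi)}\ \mathbb P_0(\sigma>q).$$

Hence $\mathbb P_0(\sigma>t)\le C\sqrt{k/t}$ for all $t>0$. Integrating yields $\Lambda(g,m)\le C\sqrt{km}$ for all $g\ge0$.

For the lower bounds, embed the walk in a Brownian motion with drift $-g$. For $t\ge k$, let $F$ be the event that the path is positive on $[k,t]$. The arcsine law gives $\mathbb P_0(F)=\pi^{-1}\arcsin\sqrt{k/t}\ge\pi^{-1}\sqrt{k/t}$. Optional stopping gives $\mathbb E_0[W_t;F]=\mathbb E_0W_k^+\le\sqrt k$. By a change of measure and Jensen's inequality, for $k\le t\le g^{-2}$,

$$\mathbb P_g(\sigma>t)\ge\mathbb P_0(F)\exp\big(-g\,\mathbb E_0[W_t\mid F]-g^2t/2\big)\ge c\sqrt{k/t}.$$

If $t=\min\{m,g^{-2}\}\ge k$, the required bound follows from $\Lambda(g,m)\ge t\,\mathbb P_g(\sigma>t)$. Otherwise it follows from $\Lambda(g,m)\ge\min\{m,k\}$.

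Finally, let $g<0$. We have $W_1\ge1$ with probability at least $\Phi(-1)$. The Brownian path then stays positive forever with probability at least $1-e^{-2|g|}$. □

For a constant margin $\tau\ge0$, define

$$J=(\tau+W_\sigma/\sigma)^+\in[0,\tau],\qquad \psi(g)=\min\{1,\ \sqrt{k\tau},\ \tau\sqrt k/g\},$$

with $J=0$ if $\sigma=\infty$ and $\psi(0)=\min\{1,\sqrt{k\tau}\}$. The variable $J$ is the amount by which an aborted trial raises the incumbent.

**Lemma A.2.** *Let $0\le G\le k^{-1/2}$.*

*(a) If $0\le g\le G$, then $\mathbb P_g(J\ge\tau/2)\ge c\psi(G)$.*

*(b) If $g\ge G$, then $\mathbb P_g(J>0)\le C\psi(G)$.*

*(c) For every real $g$, $\mathbb P_g(J>0)\le C\sqrt{k\tau}$.*

*Proof.* The case $\tau=0$ is trivial. Otherwise put $V=\min\{1,\tau\sigma\}$. Then $\mathbb E_gV=\tau\Lambda(g,1/\tau)$ is nonincreasing in $g$, and $\mathbb E_GV\asymp\psi(G)$ by Lemma A.1.

(a) We have $J\ge\tau/2$ whenever $-W_\sigma\le\tau\sigma/2$. By Eq. (3), and because $V$ is nondecreasing in $\sigma$,

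$$\mathbb P_g(J\ge\tau/2)\ge c\,\mathbb E_g[V;\sigma>k]\ge c\,\mathbb P_g(\sigma>k)\,\mathbb E_gV .$$

Here $\mathbb P_g(\sigma>k)=\Phi(-g\sqrt k)\ge\Phi(-1)$.

(b) First, $\mathbb P_g(\sigma=k,J>0)=\mathbb P_g(-k\tau<W_k<0)\le\min\{1,k\tau\}\le\mathbb E_gV$.

For $q>k$, condition on a past with $\sigma\ge q$ and put $a=W_{q-1}-g$. The conditional probability of $-q\tau<W_q<0$ is at most $q\tau\,\phi(a^+)$. We claim that the conditional probability of $\sigma\in\{q,q+1\}$ is at least $c\phi(a^+)$.

If $a<0$, then $\sigma=q$ with probability at least $1/2$. If $a\ge0$, then $W_q\in[0,1]$ with probability at least $e^{-1/2}\phi(a)$, and the next step exits with probability at least $\Phi(-1)$. This proves the claim. Consequently,

$$\mathbb P_g(\sigma=q,J>0)\le C\min\{1,q\tau\}\,\mathbb P_g(\sigma\in\{q,q+1\}).$$

Summing over $q$ gives $\mathbb P_g(J>0)\le C\,\mathbb E_gV\le C\psi(G)$.

(c) For $g\ge0$, apply (b) with $G=0$. For $g<0$, the likelihood ratio of $\mathbb P_g$ to $\mathbb P_0$ on $\{\sigma=q\}$ is $\exp(-gW_q-qg^2/2)\le1$. □

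## B DETAILED DISCUSSION OF THE INCUMBENT

In this section the margin is a constant $\tau\ge0$.

### B.1 INTUITION BEHIND THE DRIFT

Take $k=1$ and a flat objective, and let $g$ be the height of the threshold above the objective. A trial lasts about $1/g$ steps on average. By Lemma A.2, it raises $g$ by about $\min\{\tau^{3/2},\tau^2/g\}$ on average. The threshold therefore grows first like $N\tau^{3/2}$ and later like $\tau\sqrt N$. The next two lemmas give the rigorous bounds that we need.

### B.2 BOUNDS ON THE DRIFT

Extend each trial to an infinite sequence of steps, of which the policy sees only the first $T_i$. For $i\ge2$, given the past and $x_i$, the walk $W_q=q(\bar y_{i,q}-b_i-\tau)$ has law $\mathbb P_{g_i}$, where

$$g_i=b_i+\tau-f(x_i).$$

We have $T_i=\min\{\sigma,K\}$. Let $J_i$ be the corresponding value of $J$, and set $J_1=0$.

Call trial $i$ a *record* if it is completed and $b_{i+1}=\bar y_{i,K}$. The first trial is a record. If $\sigma\le K$, then $b_{i+1}=b_i+J_i$. If $\sigma>K$, the trial is a record and $b_{i+1}\ge b_i+\tau$. Thus

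$$b_{i+1}\ge b_i+J_i,\quad\text{with equality unless trial $i$ is a record.}\tag{4}$$

Let $\mathbb E^+$ denote expectation under $f\equiv0$ conditioned on $b_2\ge0$, an event of probability $1/2$. We use this notation for general margins as well.

**Lemma B.1.** *If $0<\tau\le G\le k^{-1/2}$, then*

$$\mathbb E^+\#\{i\ge2:g_i\le G\}\le\frac{CG}{\tau\psi(G)}.$$

*Proof.* The sequence $g_i$ is nondecreasing and at least $\tau$. By Eq. (4), at most $2G/\tau$ of the counted trials have $J_i\ge\tau/2$. By Lemma A.2(a), each counted trial has this property with conditional probability at least $c\psi(G)$. Take expectations. □

Call an event *negligible* if its probability is at most $CN^{-1-1/\alpha}$. Since $|f|\le B$, such events do not affect our upper bounds. We use the following Chernoff bound for adapted indicators $I_i$ whose conditional means are at most $\theta$:

$$\mathbb P\Big(\sum_{i\le N}I_i>2N\theta+t\Big)\le e^{-t}.\tag{5}$$

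**Lemma B.2.** *Let $0<G\le k^{-1/2}$. For every policy and every $f\in\mathcal F$, outside a negligible event,*

$$b_{N+1}\le f^*+G+CN\tau\psi(G)+C(\tau+K^{-1/2})\log N .$$

*Proof.* Outside a negligible event, every $\bar y_{j,K}$ is at most $f^*+C\sqrt{(\log N)/K}$. Let $i$ be the last trial that is a record or has $b_i<f^*+G$. Then

$$b_{i+1}\le\max\Big\{\max_j\bar y_{j,K},\ f^*+G+\tau\Big\}.$$

Every later trial $j$ has $g_j\ge G$ and adds exactly $J_j\le\tau$ to the incumbent. By Lemma A.2(b) and Eq. (5), outside a negligible event at most $C(N\psi(G)+\log N)$ trials in the whole run have both $g_j\ge G$ and $J_j>0$. □

## C FROM TRIAL LENGTHS TO REGRET

In this section the margins are arbitrary. We use the standard fact that the Matérn RKHS on $\mathbb R^d$ is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. The RKHS on the cube consists of the restrictions, with the minimal extension norm (Wendland, 2005, Ch. 10).

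### C.1 A LOWER BOUND FOR EVERY POLICY

**Lemma C.1.** *There is $c_0>0$ with the following property. Fix a policy, a stopping time $n^*\le N$ of the observed trials, and a recommendation $\hat x$ made at that time. Let $0<\varepsilon\le c_0$, $m=\varepsilon^{-2}$ and*

$$Z=\sum_{i\le n^*}\min\{T_i,m\}.$$

*Suppose that under $f\equiv0$, we have $Z\le c_0\varepsilon^{-2-\alpha}$ with probability at least $\kappa$. Then some nonnegative $f\in\mathcal F$ with $f^*=\varepsilon$ vanishes outside a cell $\mathcal C$ and makes the following event have probability at least $\kappa^2/(4e)$:*

$$\hat x\notin\mathcal C,\ \text{ and the first $n^*$ trials run fewer than $m$ steps in }\mathcal C .$$

*Proof.* Partition the cube into $M$ cells of side $a$. In cell $j$, place a rescaled smooth nonnegative bump $f_j$ of height $\varepsilon$. Its norm is at most $C\varepsilon a^{-\nu}$, by scaling of the Fourier transform. For small $c_0$, we can therefore arrange that $f_j\in\mathcal F$ and $M\ge\max\{4,4c_0\varepsilon^{-\alpha}\}$.

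Let $E_j$ be the stated event for cell $j$, and let $P$ be the law under $f\equiv0$. When $Z\le c_0\varepsilon^{-2-\alpha}$, at most $Z/m\le M/4$ cells receive $m$ or more steps. At least $3M/4-1\ge M/2$ of the events $E_j$ then occur. Hence $P(E_j)\ge\kappa/2$ for some $j$.

Let $\ell_\pm$ be the likelihood ratios of the first $n^*$ trials under $\pm f_j$ relative to $P$. On $E_j$,

$$\ell_+\ell_-=\exp\Big(-\sum_{i\le n^*}T_if_j(x_i)^2\Big)\ge e^{-1}.$$

By Cauchy–Schwarz,

$$P(E_j)^2\le\mathbb E_P[\ell_+;E_j]\ \mathbb E_P[e\,\ell_-]=e\,\mathbb P_{f_j}(E_j).\qquad\square$$

By Markov's inequality, the hypothesis holds with $\kappa=1/4$ whenever

$$\varepsilon^{2+\alpha}\,\mathbb E^+Z\le c_0/2.\tag{6}$$

With $n^*=N$, the conclusion then gives $r_N\ge c\varepsilon$. We also always have $R_N\ge c$, since the first trial misses one of two fixed disjoint bumps with probability at least $1/2$.

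### C.2 A MATCHING POLICY

Set $\varepsilon_0=2B+1$. Let $d_0$ be the dimension of the space of $d$-variate polynomials of degree at most $\lfloor\nu\rfloor$.

**Lemma C.2.** *For every finite nonempty $A\subset[0,1]^d$ and $0<\varepsilon\le\varepsilon_0$, there are a set $\mathcal D\subset A$ with $|\mathcal D|\le C\varepsilon^{-\alpha}$ and weights $w(x,z)$ such that, for all $x\in A$ and $f\in\mathcal F$,*

$$\sum_{z\in\mathcal D}|w(x,z)|\le d_0,\qquad \Big|f(x)-\sum_{z\in\mathcal D}w(x,z)f(z)\Big|\le\frac{\varepsilon}{32}.$$

*Proof.* Extend $f$ to $\mathbb R^d$ with minimal norm, and split its Fourier transform at $|\omega|=1/a$, where $a\le1$. By Cauchy–Schwarz, the high-frequency part is bounded by $Ca^\nu$. Likewise, the derivatives of order $t=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Ca^{\nu-t}$. By Taylor's theorem, on each cell of side $a$, $f$ is within $Ca^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

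In each cell, consider the monomial feature vectors of the points of $A$. Among them, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every feature vector is a combination of these at most $d_0$ vectors with coefficients in $[-1,1]$.

These coefficients reproduce the polynomial exactly, so they reproduce $f$ within $(1+d_0)Ca^\nu$. Take $a$ to be a small multiple of $\varepsilon^{1/\nu}$, and let $\mathcal D$ consist of the chosen points. □

Let $L_u(m)$ be the expectation of $\min\{T_i,m\}$ for a trial with $b_i-f(x_i)=u$. It is nonincreasing in $u$ and at least $L_\infty(m):=\min\{k,m\}$. For a constant margin,

$$L_u(m)=\Lambda(u+\tau,\min\{m,K\}).\tag{7}$$

**Algorithm 1** (horizon $N$, parameter $h\in[0,\infty]$). Start with a finite active set $A$ that contains an $(N^{-1/\alpha}/4)$-optimal point for every $f\in\mathcal F$. Such a set exists by equicontinuity. For $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$, while $\varepsilon\ge N^{-1/\alpha}$, run the following phase.

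1. Obtain $\mathcal D$ and $w$ from Lemma C.2.
2. Run $n(\varepsilon)=\lceil C_2\,\varepsilon^{-2-\alpha}(\log N)/L_{h+\varepsilon}(\varepsilon^{-2})\rceil$ trials at independent uniform points of $\mathcal D$.
3. Let $\hat y_z$ be the mean of the first $m_\varepsilon=\lceil C_1\varepsilon^{-2}\log N\rceil$ steps at $z$ in this phase, or zero if there are fewer.
4. Set $\hat f(x)=\sum_zw(x,z)\hat y_z$, and keep those $x\in A$ with $\hat f(x)\ge\max_A\hat f-\varepsilon/8$.

Stop after $N$ trials. If the phases end sooner, spend the remaining trials at an active point. Recommend any active point.

**Lemma C.3.** *Suppose that $\{b_{N+1}>f^*+h\}$ is negligible. For suitable $C_1,C_2$, outside a negligible event, every finished phase $\varepsilon$ leaves only $(\varepsilon/2)$-optimal points active. The expected cumulative regret is at most*

$$C+N^{1-1/\alpha}+\sum_{\text{phases }\varepsilon}\varepsilon\min\{N,n(\varepsilon)\}.\tag{8}$$

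*Proof.* There are at most $CN$ pairs consisting of a phase and a design point. Fix one pair $(\varepsilon,z)$, and set $U_i=\mathbb 1\{x_i=z\}\min\{1,\varepsilon^2T_i\}$.

While $z$ is $\varepsilon$-optimal and $b_i\le f^*+h$, the conditional mean of $U_i$ is at least $\rho=\varepsilon^2L_{h+\varepsilon}(\varepsilon^{-2})/|\mathcal D|$. The conditional mean of $e^{-U_i}$ is then at most $e^{-\rho/2}$. The probability that these conditions hold throughout a finished phase, yet $z$ receives fewer than $m_\varepsilon$ steps, is therefore at most

$$\exp\big(\varepsilon^2m_\varepsilon-n(\varepsilon)\rho/2\big).$$

Whether another step is run depends only on the past. We may thus generate the steps observed at $z$ in this phase from an i.i.d. sequence drawn in advance. The mean of its first $m_\varepsilon$ terms is within $\varepsilon/(32d_0)$ of $f(z)$, except with probability $2e^{-cC_1\log N}$.

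Choose $C_1$ and then $C_2$ so that both probabilities are at most $N^{-2-1/\alpha}$, and take a union bound. Initially every point is $\varepsilon_0$-optimal. Inductively, each finished phase has $|\hat f-f|\le\varepsilon/16$ on $A$. It keeps the best point of the initial set, and every point it keeps has regret at most $\varepsilon/4+N^{-1/\alpha}/4\le\varepsilon/2$. Summing over phases gives Eq. (8). □

## D PROOFS OF THE MAIN RESULTS

In the lower bounds, $m=\varepsilon^{-2}$ and $\eta>0$ is a sufficiently small constant.

### D.1 PROOF OF THM. 4.1

For a constant margin, put

$$\Delta=\min\{N\tau,\ N\sqrt k\,\tau^{3/2},\ k^{1/4}\sqrt N\,\tau\},\qquad H=\max\big\{K^{-1/2},\min\{k^{-1/2},\Delta\}\big\}.$$

Then $H\le k^{-1/2}$ and $Q_N=N\sqrt k/H$. For $g>0$, the definition of $\psi$ gives

$$N\tau\psi(g)\ge g\ \text{ if }g\le\Delta,\qquad N\tau\psi(g)\le g\ \text{ if }g\ge\Delta.\tag{9}$$

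**Lower bound.** We first show that

$$\mathbb E^+\sum_{i=2}^NT_i\le CQ_N\log N.\tag{10}$$

If $H=K^{-1/2}$, this follows from $\Lambda(0,K)\le C\sqrt{kK}$. Otherwise $H\le\Delta\le N\tau$. By Lemma A.1, the trials with $g_i\ge H$ contribute at most $CN\sqrt k/H=CQ_N$.

Every remaining trial has $g_i\in(G/2,G]$ for some $G=2^{-j}H\ge\tau$ with $j\ge0$. There are at most $1+\log_2N$ such values of $G$. By Lemmas A.1 and B.1 and Eq. (9), each contributes at most

$$\frac{CG}{\tau\psi(G)}\cdot\frac{\sqrt k}{G}\le\frac{C\sqrt k}{\tau\psi(H)}\le\frac{CN\sqrt k}{H}=CQ_N .$$

This proves Eq. (10). For margins $\tau_q\ge k^{-1/2}$, each of these trials has expected length at most $\mathbb E_{k^{-1/2}}\sigma\le Ck$, so Eq. (10) holds with $Q_N=Nk$.

In both settings, Lemma A.1 and Eq. (10) give, for $n^*=N$,

$$\varepsilon^{2+\alpha}\mathbb E^+Z\le\varepsilon^\alpha+C\min\big\{N\varepsilon^\alpha,\ N\sqrt k\,\varepsilon^{1+\alpha},\ Q_N\varepsilon^{2+\alpha}\log N\big\}.\tag{11}$$

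Take $\varepsilon=\eta\,\varepsilon_N/\sqrt{\log N}$. Since $\varepsilon_N\le1$ equals one of the three terms in Eq. (2), the right side is at most $C\eta^\alpha$. Hence Eq. (6) holds, and $r_N\ge c\varepsilon_N/\sqrt{\log N}$. The cumulative bound follows from $R_N\ge\max\{c,Nr_N\}$.

**Upper bound.** If $Q_N=Nk$, run Algorithm 1 with $h=\infty$.

Otherwise $H<k^{-1/2}$, so $H\ge\max\{\Delta,K^{-1/2}\}$. In this case $\tau\le\max\{H,\varepsilon_N\}$, because $\tau>\Delta$ forces $\tau<(N\sqrt k)^{-2}\le\varepsilon_N$. By Lemma B.2 with $G=H$ and Eq. (9), the hypothesis of Lemma C.3 holds with $h=C(H+\varepsilon_N)\log N$.

Use $L_\infty(m)=\min\{k,m\}$ in the first case, and Eq. (7) with Lemma A.1 in the second. Every phase $\varepsilon\ge\varepsilon_N$ satisfies

$$n(\varepsilon)\le C\log^2N\,\max\Big\{\varepsilon^{-\alpha},\ \frac{\varepsilon^{-1-\alpha}}{\sqrt k},\ \frac{N\varepsilon^{-2-\alpha}}{Q_N}\Big\}\le CN\Big(\frac{\varepsilon_N}{\varepsilon}\Big)^\alpha\log^2N .$$

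Summing the geometric series shows that all phases with $\varepsilon\ge C\varepsilon_N(\log N)^{2/\alpha}$ finish. By Lemma C.3, this bounds $r_N$.

The first inequality also gives $\varepsilon\,n(\varepsilon)\le C(1+N\varepsilon_N)\log^2N$ for $\varepsilon_N\le\varepsilon\le\varepsilon_0$. Each phase with $\varepsilon<\varepsilon_N$ contributes at most $N\varepsilon_N$ to Eq. (8). There are $O(\log N)$ phases, which bounds $R_N$. □

### D.2 PROOF OF THM. 4.2

**Lower bound.** Taking $\varepsilon=\eta N^{-1/(1+\alpha)}$ in Eq. (11) gives $r_N^\circ\ge r_N\ge cN^{-1/(1+\alpha)}$.

For the floor, take $\varepsilon=\eta\varepsilon_\tau$. We fix $\eta$ first, then $\tau_0$, then $C_0$. For small $\tau_0$, we have $\tau\le\varepsilon$ and $3\varepsilon\le k^{-1/2}$.

Let $n^*$ be the first $i$ with $b_{i+1}\ge2\varepsilon$, or $N$ if there is none. Under $\mathbb E^+$, the trials $2\le i\le n^*$ have $0\le g_i\le3\varepsilon$. Lemma B.1 and $\Lambda(0,m)\le C/\varepsilon$ give

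$$\mathbb E^+Z\le m+\frac{C}{\tau\psi(3\varepsilon)}\le m+C\max\{\tau^{-3/2},\ \varepsilon\tau^{-2}\}.$$

Since $\varepsilon_\tau^{2+\alpha}\le\tau^{3/2}$ and $\varepsilon_\tau^{3+\alpha}\le\tau^2$, Eq. (6) holds. Let $f$ and $\mathcal C$ be given by Lemma C.1. As $K\ge m$, with probability at least $c$ none of the first $n^*$ trials is completed in $\mathcal C$.

We now bound the number of later completions under $f$. For $i>n^*$, Eq. (4) gives $g_i\ge\varepsilon+j_i\tau/2$, where $j_i$ counts the trials strictly between $n^*$ and $i$ with $J\ge\tau/2$. Given the past and $x_i$,

$$\mathbb P(T_i=K)\le\mathbb P_{g_i}(W_{K-1}\ge0)\le e^{-(K-1)g_i^2/2},$$

$$\mathbb P(J_i\ge\tau/2)\ge\mathbb P_{g_i}(-k\tau/2\le W_k<0)\ge c\tau e^{-kg_i^2/2}.$$

With $K'=K-1-k$, the first probability is at most $C\tau^{-1}e^{-K'g_i^2/2}$ times the second. Each value of $j_i$ occurs for at most one trial with $J_i\ge\tau/2$. Conditionally on the first $n^*$ trials, the expected number of later completions is therefore at most

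$$\frac C\tau\sum_{j\ge0}e^{-K'(\varepsilon+j\tau/2)^2/2}\le\frac{C}{\tau^2}e^{-K'\varepsilon^2/2}\le\frac12 .$$

Here we used $K'\varepsilon\ge1$ and took $C_0$ large. Thus, with probability at least $c/2$, no trial in $\mathcal C$ is ever completed. The returned point then has regret $\varepsilon$.

**Upper bound.** Put

$$\zeta=\max\{N^{-1/(1+\alpha)},\varepsilon_\tau\},\qquad N'=\lceil\zeta^{-1-\alpha}\rceil,\qquad\lambda=\log N' .$$

For small $\tau_0$, we have $3\le N'\le\min\{N,2\tau^{-2}\}$ and $\max\{\tau,K^{-1/2}\}\le\zeta$. We may assume $\zeta\le k^{-1/2}$, since otherwise the bound is trivial. In this proof, "negligible" refers to the horizon $N'$. Such events contribute at most $C\zeta$ to the regret.

Since $\zeta\ge\varepsilon_\tau$,

$$\zeta^{2+\alpha}\ge\tau^{3/2}\quad\text{or}\quad\zeta^{3+\alpha}\ge\tau^2.\tag{12}$$

In either case $N'\tau\psi(\zeta)\le C\zeta$. By the assumption on $K$, we may also work on the event that $|\bar y_{i,K}-f(x_i)|\le\zeta$ for all $i\le N'$, whose complement is negligible.

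*Step 1: finding a good point.* By Lemma B.2 with $G=\zeta$, we may run Algorithm 1 with horizon $N'$ and $h=C\zeta\lambda$. Eq. (7) and Lemma A.1 give $n(\varepsilon)\le C\lambda^2\varepsilon^{-1-\alpha}$ for $\varepsilon\ge\zeta$.

Run only the phases with $\varepsilon\ge C\zeta\lambda^2$, which take at most $N'/2$ trials. Spend all remaining trials, up to $N$, at one active point $\hat x$. Outside a negligible event, $f(\hat x)\ge f^*-C\zeta\lambda^2$.

*Step 2: raising the incumbent.* A trial with $f(x_i)\ge b_i+2\zeta$ has $g_i\le-\zeta$. By Lemma A.1, it is completed with probability at least $c\zeta$, after which $b_{i+1}\ge f(x_i)-\zeta$. Since $N'\zeta\ge\zeta^{-\alpha}$, outside a negligible event,

$$b_{N'+1}\ge f(\hat x)-2\zeta .$$

By Eq. (4), the best completed mean among the first $N'$ trials is at least $b_{N'+1}-\sum_{i\le N'}J_i$. The final recommendation is either the point of that trial or $\hat x$. It therefore suffices to show that, outside a negligible event,

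$$\sum_{i\le N'}J_i\le C\zeta\lambda^2.\tag{13}$$

*Step 3: bounding the drift.* If $\zeta^{2+\alpha}\ge\tau^{3/2}$, then Lemma A.2(c) and Eq. (5) bound the sum by $C(N'\tau^{3/2}+\tau\lambda)\le C\zeta\lambda$.

Otherwise $\theta:=\zeta^{2+\alpha}\tau^{-3/2}<1$. Eq. (12) then gives $\theta\zeta\ge\sqrt\tau$, and in particular $\zeta\ge\sqrt\tau$. Regard the trials at $\hat x$ up to time $N'$ as one more phase, with a one-point design.

Condition on the start of a phase, and let $X$ be uniform on its design. Choose $u$ such that

$$\mathbb P(f(X)>u)\le\theta\le\mathbb P(f(X)\ge u).$$

Split the trials of the phase into three groups.

- *Trials with $b_i<u-2\zeta$.* Each has probability at least $c\theta\zeta\ge c\sqrt\tau$ of selecting a point with $f\ge u$ and being completed. This ends the group. With high probability, the group therefore has at most $C\lambda/\sqrt\tau$ trials. It contributes at most $C\lambda\sqrt\tau\le C\zeta\lambda$.
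- *Trials with $u-2\zeta\le b_i<u+\zeta$.* By Eq. (4), these contribute at most $3\zeta+\tau$.
- *Trials with $b_i\ge u+\zeta$.* Here $g_i\ge\zeta$ unless $f(x_i)>u$. By Lemma A.2, before $x_i$ is drawn, the conditional probability of $J_i>0$ is at most $C(\theta\sqrt\tau+\psi(\zeta))$. By Eq. (5), with high probability the group contributes at most $C(N'\theta\tau^{3/2}+N'\tau\psi(\zeta)+\tau\lambda)\le C\zeta\lambda$.

Large constants make each failure probability at most $(N')^{-2-1/\alpha}$. Summing over the $O(\lambda)$ phases proves Eq. (13). □

### D.3 PROOF OF THM. 4.3

**Part (a), lower bound.** Put $\zeta=N^{-1/(p+\alpha)}$. Under $\mathbb E^+$, each $T_i$ with $i\ge2$ is stochastically at most $\sigma_0$. Hence $\mathbb E^+Z\le m+CNm^{1-p/2}$ for $n^*=N$. Eq. (6) holds with $\varepsilon=\eta\zeta$, which gives all three lower bounds.

**Part (a), upper bound.** With nonpositive margins, an aborted trial ends below the incumbent. The incumbent is therefore always the best completed mean. Outside a negligible event, all $\bar y_{i,K}$ are within $h=C\sqrt{(\log N)/K}$ of $f(x_i)$. Run Algorithm 1 with this $h$.

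Fix a phase $\varepsilon$. Since $\varepsilon\ge N^{-1/\alpha}\ge K^{-1/2}$, we have $u:=h+\varepsilon\le C\varepsilon\sqrt{\log N}$. Let $t=\lfloor\varepsilon^{-2}/\log^2N\rfloor\le K$.

Suppose first that $t\ge1$, and let $F=\{\sigma_0>t\}$. Jensen's inequality applied to the moment generating function of $S_t$ gives

$$\mathbb E[S_t\mid F]\le\sqrt{2t\log(1/\mathbb P(F))}\le C\sqrt{t\log N}.$$

By a change of measure and Jensen's inequality, a trial whose mean is $u$ below the incumbent lasts at least $t$ steps with probability at least

$$\mathbb P(F)\exp\big(-u\,\mathbb E[S_t\mid F]-u^2t/2\big)\ge ct^{-p/2}.$$

Thus $L_u(\varepsilon^{-2})\ge c\varepsilon^{p-2}/\log^2N$. If $t=0$, the same bound follows from $L_u(\varepsilon^{-2})\ge\min\{1,\varepsilon^{-2}\}$. Consequently,

$$n(\varepsilon)\le C\varepsilon^{-p-\alpha}\log^3N,$$

and Eq. (8) gives the bound on $R_N$.

For $r_N^\circ$, put $\bar\varepsilon=C\zeta(\log N)^{1+3/\alpha}$ with $C$ large. Run only the phases with $\varepsilon\ge\bar\varepsilon$, which take at most $N/2$ trials. Spend the rest at an active point $\hat x$, which is $\bar\varepsilon$-optimal outside a negligible event.

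Let $t=\lceil\zeta^{-2}\rceil$. While $b_i\le f(\hat x)-\bar\varepsilon$, a trial at $\hat x$ is completed if its noise walk satisfies $\sigma_0>t$ and $S_q\ge-q\bar\varepsilon$ for all $q>t$. The first condition has probability at least $c\zeta^p$. By the maximal inequality for the martingale $\exp(-\bar\varepsilon S_q-q\bar\varepsilon^2/2)$, the second fails with probability at most $e^{-t\bar\varepsilon^2/2}\le c\zeta^p/2$.

Since $N\zeta^p$ is a positive power of $N$, we get $b_{N+1}\ge f(\hat x)-\bar\varepsilon$ outside a negligible event. The returned trial has mean $b_{N+1}$, and $h\le\bar\varepsilon$, so it is $3\bar\varepsilon$-optimal. This bounds $r_N^\circ$, and hence $r_N$.

**Part (b).** Algorithm 1 with $h=\infty$ has $n(\varepsilon)\le C\varepsilon^{-2-\alpha}\log N$. Lemma C.3 then gives both upper bounds.

For the lower bounds, let $\tau_{q_0}>0$, and put $v=1-\min\{0,\inf_q\tau_q\}$ and $n_0=\lceil2v/\tau_{q_0}\rceil$. We claim that under $f\equiv0$ and with $n^*=N$, with probability bounded below,

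$$Z\le(n_0+1)m+CN .$$

This is immediate if $K<q_0$ or $N\le n_0+1$. Otherwise, consider a trial with $b_i\in[0,v]$. The probability that it passes the checks before $q_0$ and has $\bar y_{i,q_0}-b_i\in[\tau_{q_0}/2,\tau_{q_0})$ is positive and continuous in $b_i$. It is therefore at least some $\kappa_0>0$.

Such a trial raises the incumbent by at least $\tau_{q_0}/2$. Hence $b_{n_0+2}\ge v$ with probability at least $\kappa_0^{n_0}/2$. From then on every threshold is at least $1$, so each trial has expected length at most $Ck$ by Lemma A.1. Markov's inequality proves the claim.

Lemma C.1 with $\varepsilon=\eta N^{-1/(2+\alpha)}$ now gives the lower bound on $r_N$, and hence on $R_N$. □

### D.4 VERIFICATION OF THE EXAMPLES

Lemma A.1 gives $p=0$ for a negative constant margin and $p=1$ for margin zero.

For $\tau_q=-a/\sqrt q$ with $a>0$, Theorem 3 of Denisov et al. (2025), specialized to Gaussian steps, gives

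$$P_q:=\mathbb P\big(1+S_j>-a\sqrt j\ \text{ for all }1\le j\le q\big)\asymp q^{-p_a/2}.$$

Requiring $S_1\ge1$ and restarting the walk gives $\mathbb P(\sigma_0>q)\ge\Phi(-1)P_q$. Conversely, intersect $\{\sigma_0>q\}$ with the event that the first $k$ increments are positive. Both events are increasing, so Harris's inequality gives $P_q\ge2^{-k}\,\mathbb P(\sigma_0>q)$.

Thus $\mathbb P(\sigma_0>q)\asymp q^{-p_a/2}$. Comparison with margin zero shows that $p_a\le1$, so Thm. 4.3(a) applies.

## E LIMITATIONS

As in OPPA's analysis, we assume independent Gaussian steps, omit memory constraints and outlier removal, and count regret per trial. The faster rates therefore save launches. Accuracy $\varepsilon$ still requires order $\varepsilon^{-2-d/\nu}$ steps under any margin (Scarlett et al., 2017).

Our results are worst-case statements on a continuous domain, and they do not predict performance on OPPA's finite benchmarks. The lower bounds apply to GP-UCB, but the upper bounds use Algorithm 1. We do not determine whether GP-UCB attains them, or the exact logarithmic factors.
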